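\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\range}{\operatorname{range}}

\begin{document}

\title{A quasi-optimal partition of unity in domain decomposition\\ for diagonally dominant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schwarz methods and their spectral coarse spaces split a vector among the subdomains by means of a partition of unity, also called a scaling. With the usual scalings, this splitting can have arbitrarily more energy than the best one. This article removes that loss for every set of subdomains and every symmetric diagonally dominant matrix with a strictly dominant row in each irreducible block. The weight given to a subdomain is the probability that the random walk associated with the matrix leaves this subdomain last. It is computed by Dirichlet solves in the overlaps. For every vector, the resulting splitting has at most $6m$ times the minimal energy, where $m$ is the largest number of subdomains that share an unknown. No scaling, diagonal or not, can guarantee a factor below $m$. For the same matrices, three consequences are proved. The Additive Schwarz preconditioner is spectrally equivalent to the inverse of the matrix plus an explicit diagonal. Up to a factor $6m$ in the threshold, GenEO with this scaling selects in each subdomain only as many vectors as any coarse space needs there for the worst coefficient outside the local patch. Restricted Additive Schwarz with these weights is equivalent to Additive Schwarz in the field-of-values sense, with any coarse space. The splitting result extends, with a larger constant, to Lagrange finite elements for scalar diffusion with any elementwise constant coefficient. An example shows that for high-contrast elasticity no scaling is quasi-optimal.
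\end{abstract}

\section{Introduction}

Consider a linear system
\[
Ax=b,\quad\text{with $A\in\R^{n\times n}$ symmetric positive definite,}
\]
whose unknowns are covered by subdomains $\Omega_1,\dots,\Omega_N$. Let $V_s$ be the space of vectors supported in $\Omega_s$. The Additive Schwarz preconditioner $H$ is characterized by the cheapest way of splitting a vector among the subdomains \cite[Lemma 2.5]{TW}:
\begin{equation}\label{eq:min}
\langle x,H^{-1}x\rangle=\min\Big\{\sum_{s=1}^N\|x_s\|_A^2\,;\ x=\sum_{s=1}^Nx_s,\ x_s\in V_s\Big\}.
\end{equation}
The minimizer depends on $x$ through a global linear system. Both in proofs and in algorithms, it is therefore replaced by $x_s=\chi_sx$, where the weights $\chi_s$ form a partition of unity, or scaling.

For the GenEO coarse spaces \cite{SDHNPS,Spillane} this replacement has a price. The local eigenvalue problems detect the vectors that the chosen scaling splits badly, whether or not a good splitting exists. In an elasticity experiment of Spillane \cite{Spillane}, changing only the scaling brings the dimension of the coarse space from $241$ down to $68$ at about the same iteration count. That article concludes by stressing the importance of the scaling. It also notes that the better of its two scalings is unavailable with overlap, and it leaves undecided whether overlap is beneficial. This suggests the question studied here: \emph{is there a scaling that loses no more than a constant factor in \eqref{eq:min}, whatever the vector, the coefficients and the subdomains?}

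Many scalings have been designed for particular coefficients. Coefficient and stiffness scalings handle jumps that are aligned with the interfaces \cite{MB,RF}. In BDDC, the non-diagonal deluxe scaling has a local optimality property for unknowns shared by two subdomains \cite{PD}. For overlapping methods, Graham, Lechner and Scheichl \cite{GLS} bound the condition number in terms of a coefficient-adapted partition of unity. Galvis and Efendiev \cite{GE} (see also \cite{EGLW}) use multiscale partitions of unity to remove from a spectral coarse space the inclusions that do not meet the boundaries of the coarse cells. Their work is the closest in purpose to the present one. Energy-minimizing partitions of unity \cite{WCS,XZ,VSG} attain the minimum in \eqref{eq:min} for one vector, the constant, at the cost of a global solve. To the best of our knowledge, no scaling has been proved to come within a constant of \eqref{eq:min} for all vectors, all diffusion coefficients and all covers.

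The scaling is also part of the definition of Restricted Additive Schwarz (RAS) \cite{CS}. For M-matrices, one-level RAS converges in a weighted maximum norm \cite{FS}, but it need not be a contraction in energy \cite{KSA}. The two-level energy bounds in \cite{NP,SMS} are for specially designed coarse spaces with a sufficiently small tolerance.

\textbf{Contributions of the article and outline}
The first and main contribution is a positive answer to the question for diagonally dominant matrices (Assumption~\ref{ass:dd}). The \emph{last-exit scaling} is diagonal and nonnegative, and it is computed locally from the entries of $A$. It loses at most a factor $6m$, where $m$ is the multiplicity of the cover (Theorem~\ref{th:main}). Nothing is assumed about the contrast or geometry of the coefficients, the shape of the subdomains or the width of the overlap. The second contribution is a set of consequences, for the same matrices, for GenEO, RAS and energy-minimizing bases. The third is to find the limits of the result: the order $m$ cannot be improved, and in elasticity the answer is negative even for non-diagonal scalings. Table~\ref{tab:summary} gives an overview.

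The proof uses classical tools from potential theory: the ground state transform, a reversible measure on paths in the spirit of Hunt \cite{Hunt}, the description of capacity by last visits \cite{Chung}, and Maz'ya's capacitary inequality \cite{Mazya,FU}. Cutoff functions that satisfy related Hardy-type inequalities are central in analysis on fractals, under geometric hypotheses such as volume doubling \cite{AB,EB}. The new ingredients are the definition of the scaling and the counting argument of Lemma~\ref{lem:count}.

Section~\ref{sec:results} defines the scaling and states the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:examples} contains the examples and lower bounds. The article is theoretical and reports no numerical experiments.

\paragraph{Notation}
\begin{itemize}
\item spd and spsd stand for symmetric positive definite and semi-definite. We write $B\preceq C$ if $C-B$ is spsd.
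\item $\langle x,y\rangle=x^\top y$ and $\langle x,y\rangle_B=\langle x,By\rangle$. The associated norm is $\|\cdot\|_B$, or $|\cdot|_B$ if $B$ is only spsd.
\item The entries of a vector $x$ are $x(i)$, and the indices $i$ are called nodes. The product $\chi x$ of two vectors and the absolute value $|x|$ are taken entrywise. The vector of ones is $\one$.
\end{itemize}

\begin{table}
\caption{Overview of the results. The first five rows are for the last-exit scaling, under Assumptions~\ref{ass:local} and~\ref{ass:dd}. The notation is introduced in Section~\ref{sec:results}.}
\label{tab:summary}
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Object & Result & Reference\\ \hline
Loss $\gamma$ of the scaling & $\gamma\le 6m$ & Theorem~\ref{th:main}\\
Additive Schwarz $H$ & $H^{-1}\preceq A+W\preceq 6m\,H^{-1}$, with $W$ diagonal & Theorem~\ref{th:main}\\
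GenEO & local dimension is necessary in the worst case & Theorem~\ref{th:geneo}\\
RAS preconditioner $G$ & $(7m)^{-2}H\preceq\frac12(G+G^\top)\preceq 2H$ & Theorem~\ref{th:ras}\\
Schwarz method $\hat H$ for $H$ & spectrum of $\hat HH$ in $[(10m)^{-1},m']$ & Theorem~\ref{th:emin}\\ \hline
Any scaling, diffusion & no bound on $\gamma$ below $m$ is possible & Theorem~\ref{th:sharp}\\
Any scaling, elasticity & $\gamma$ can grow like the contrast & Theorem~\ref{th:elast}\\ \hline
\end{tabular}
\end{table}

\section{Assumptions, the last-exit scaling and spectral results}
\label{sec:results}

\subsection{Schwarz setting and preconditioners}

\begin{assumption}[Local setting]\label{ass:local}
The matrix $A$ is spd, and $\Omega_1,\dots,\Omega_N$ are non-empty sets whose union is $\llbracket1,n\rrbracket$. Each node belongs to at most $m$ of them.
\end{assumption}

This includes the non-overlapping subdomains of \cite{Spillane}, which share only their interface nodes. We write $t\sim s$ if $\Omega_t\cap\Omega_s\ne\emptyset$, and set $m'=\max_s\#\{t\,;\,t\sim s\}$. Let $R_s$ be the Boolean restriction to $\Omega_s$, so that $V_s=\range(R_s^\top)$. Let the rows of $R_0$ be a basis of a coarse space $V_0$. Set
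\[
H_s=R_s^\top(R_sAR_s^\top)^{-1}R_s\quad(0\le s\le N),\qquad P_0=I-H_0A,
\]
with $H_0=0$ if $V_0=\{0\}$. As in \cite{Spillane}, the one-level, additive and hybrid preconditioners are
\[
H=\sum_{s=1}^NH_s,\qquad H_{ad}=H+H_0,\qquad H_{hyb}=P_0HP_0^\top+H_0 .
\]
From now on, sums over subdomains run from $1$ to $N$. The quality of a coarse space is measured by $\Theta(V_0)$, the reciprocal of the smallest non-zero eigenvalue of $HAP_0$, with $\Theta(\R^n)=0$.

\begin{definition}[Scaling and loss]\label{def:scaling}
A scaling is a family of square matrices $D_s$, not necessarily diagonal or symmetric, such that the matrices $X_s=R_s^\top D_sR_s$ sum to $I$. With $K_s=X_s^\top AX_s$ and $K=\sum_sK_s$, its loss is
\[
\gamma=\max_{x\ne0}\frac{\sum_s\|X_sx\|_A^2}{\|x\|_{H^{-1}}^2}=\lambda_{\max}(HK).
\]
\end{definition}

By \eqref{eq:min}, every scaling satisfies $H^{-1}\preceq K$.

\begin{assumption}[Diagonal dominance]\label{ass:dd}
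Let $d_i=A_{ii}$, $a_{ii}=0$, and $a_{ij}=|A_{ij}|$ for $i\neq j$. The numbers $c_i=d_i-\sum_ja_{ij}$ are nonnegative, and each connected component of the graph of $A$ contains a node with $c_i>0$.
\end{assumption}

Under this assumption, with $\delta_{ij}x=x(i)+\operatorname{sign}(A_{ij})\,x(j)$,
\begin{equation}\label{eq:energy}
\|x\|_A^2=\sum_{i<j}a_{ij}(\delta_{ij}x)^2+\sum_ic_i\,x(i)^2 .
\end{equation}
The comparison matrix $L=\diag(d_i)-(a_{ij})$ is also spd, and $\|\,|x|\,\|_L\le\|x\|_A$. The main case is $A=L$. It covers the standard finite difference, two-point finite volume and non-obtuse $\mathbb P_1$ discretizations of scalar diffusion with an arbitrary positive coefficient. Other discretizations are treated in Corollary~\ref{cor:fem}.

\subsection{The last-exit scaling}

Consider the random walk that, from node $i$, moves to node $j$ with probability $a_{ij}/d_i$ and stops with probability $c_i/d_i$. By Assumption~\ref{ass:dd} it stops almost surely, so its trajectory is a finite path $p=(p_0,\dots,p_\ell)$ with $\ell\ge0$. Its law when $p_0=i$ is denoted by $\Prob_i$.

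\begin{definition}[Last-exit scaling]\label{def:le}
The exit time of a path $p$ from $\Omega_s$ is
\[
T_s(p)=\min\{r\ge0\,;\ r=\ell+1\text{ or }p_r\notin\Omega_s\}.
\]
The winner $\sigma(p)$ is the index $s$ that maximizes $T_s(p)$, the smallest such index in case of a tie. The last-exit scaling is $X_s=\diag(\chi_s)$, where
\[
\chi_s(i)=\Prob_i(\sigma=s).
\]
Let $\nu_s$ be equal to $L\chi_s$ on $\Omega_s$ and to zero elsewhere, and let $W=\diag\big(\sum_s\chi_s\nu_s\big)$.
\end{definition}

The winning subdomain contains $p_0$. Hence $\chi_s\in V_s$ and $\sum_s\chi_s=\one$, so this is indeed a scaling. No simulation is needed to compute it. Let $S(i)=\{s\,;\,i\in\Omega_s\}$. For a non-empty set $S$ of subdomain indices, let $\Omega_S=\bigcap_{s\in S}\Omega_s$, and let $h^S_s(i)$ be the $\Prob_i$-probability that $s$ wins when only the members of $S$ compete. Let $\beta_s^S$ be $1$ if $s=\min S$ and $0$ otherwise.

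\begin{lemma}[Computation and locality]\label{lem:compute}
Under Assumptions~\ref{ass:local} and~\ref{ass:dd}, $\chi_s(i)=h_s^{S(i)}(i)$, $h_s^{\{s\}}=\one$, and
\[
(Lh_s^S)(i)=c_i\beta^S_s\quad\text{for }i\in\Omega_S,\qquad
h_s^S(j)=\begin{cases}h_s^{S\cap S(j)}(j)&\text{if }S\cap S(j)\ne\emptyset,\\ \beta^S_s&\text{otherwise.}\end{cases}
\]
Moreover, for a given cover, $\chi_s$ and $K_s$ depend only on the rows of $A$ indexed by $\Omega_s$.
\end{lemma}
\begin{proof}
Subdomains that do not contain the starting node have exit time $0$. They lose against those that contain it, and tie with each other. This gives the formulas for $\chi_s(i)$ and $h_s^S(j)$. From $i\in\Omega_S$, either the walk stops and all members of $S$ tie, or it moves to a node $j$ and all their exit times decrease by one. Hence $d_ih_s^S(i)=c_i\beta_s^S+\sum_ja_{ij}h_s^S(j)$.

Once the walk has left $\Omega_s$ or stopped, it is known for each $t$ whether $T_t$ is less than, equal to or greater than $T_s$. The event $\{\sigma=s\}$ is therefore decided by steps taken from nodes of $\Omega_s$.
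\end{proof}

For $j\notin\Omega_S$, the set $S\cap S(j)$ is strictly smaller than $S$. The weights are thus obtained from Dirichlet problems on the intersections of two subdomains, then of three, and so on. A node belongs to fewer than $2^m$ of these intersections, and nodes that lie in only one subdomain belong to none. For non-overlapping subdomains, only interface blocks of $L$ are factorized.

\subsection{Quasi-optimality and its consequences}

\begin{theorem}[The last-exit scaling is quasi-optimal]\label{th:main}
Under Assumptions~\ref{ass:local} and~\ref{ass:dd}, the diagonal matrix $W$ is nonnegative and the last-exit scaling satisfies
\begin{equation}\label{eq:main}
H^{-1}\preceq K\preceq A+W\preceq 6m\,H^{-1}.
\end{equation}
In particular $\gamma\le6m$. Moreover, for every subdomain $u$ and every $v\in V_u$,
\begin{equation}\label{eq:five}
\sum_s\|\chi_sv\|_A^2\le5\,\|v\|_A^2 .
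\end{equation}
\end{theorem}

In other words, one-level Additive Schwarz is equivalent to an exact solve of the same problem with an added absorption term $W$. This yields a necessary and sufficient condition for a coarse space to be robust.

\begin{corollary}[Characterization of robust coarse spaces]\label{cor:char}
Under Assumptions~\ref{ass:local} and~\ref{ass:dd}, let $V_0$ be any coarse space, and let $C(V_0)$ be the best constant in the weighted Poincar\'e inequality
\[
\min_{v\in V_0}\big(\|x-v\|_A^2+|x-v|_W^2\big)\le C(V_0)\,\|x\|_A^2,\qquad x\in\R^n.
\]
Then $\Theta(V_0)\le C(V_0)\le6m\,\Theta(V_0)$.
\end{corollary}
\begin{proof}
Combine \eqref{eq:main} with Lemma~\ref{lem:theta} below.
\end{proof}

\begin{corollary}[Other discretizations]\label{cor:fem}
Let Assumption~\ref{ass:local} hold. Suppose that a symmetric matrix $\tilde A$ satisfies Assumption~\ref{ass:dd}, and that $\|v\|_{\tilde A}^2\le\|v\|_A^2\le\alpha\|v\|_{\tilde A}^2$ for all $s$ and all $v\in V_s$. Then the last-exit scaling of $\tilde A$, used for $A$, has loss $\gamma\le6m\alpha$.
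\end{corollary}
\begin{proof}
For any splitting $x=\sum_sx_s$ with $x_s\in V_s$, Theorem~\ref{th:main} for $\tilde A$ gives
\[
\sum_s\|\chi_sx\|_A^2\le\alpha\sum_s\|\chi_sx\|_{\tilde A}^2\le6m\alpha\sum_s\|x_s\|_{\tilde A}^2\le6m\alpha\sum_s\|x_s\|_A^2.\qedhere
\]
\end{proof}

This applies to Lagrange elements for scalar diffusion on a connected domain with a Dirichlet condition on part of the boundary, with any positive elementwise constant coefficient. Indeed, the kernel of each element matrix consists of the constants. It is therefore equivalent to a multiple of the Laplacian of the complete graph on the nodes of the element. Assembling these Laplacians and deleting the Dirichlet nodes gives $\tilde A$, with $\alpha$ depending only on the dimension, the polynomial degree and the shape regularity.

\medskip
We turn to GenEO. For each $s$, choose a patch of nodes $\omega_s\supset\Omega_s$ and define its Neumann matrix $N_s$ by
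\[
|x|_{N_s}^2=\sum_{i<j,\ \{i,j\}\cap\omega_s\ne\emptyset}a_{ij}(\delta_{ij}x)^2+\sum_{i\in\omega_s}c_i\,x(i)^2 .
\]
The choice $\omega_s=\Omega_s$ is the usual overlapping one, and larger patches correspond to oversampling. Let $\hat N$ be such that $\sum_sN_s\preceq\hat NA$. Twice the multiplicity of the patches is admissible.

\begin{definition}[GenEO coarse space]\label{def:geneo}
Let a scaling and a threshold $\tau>0$ be given. For each $s$, choose a basis of $\R^n$ that is orthogonal for both $K_s$ and $N_s$. Let $Y_s(\tau)$ be the span of the basis vectors $y$ with $|y|_{K_s}^2>\tau|y|_{N_s}^2$, and let $g_s(\tau)=\dim Y_s(\tau)$. The GenEO coarse space is $V_0(\tau)=\sum_sX_sY_s(\tau)$.
\end{definition}

Such a basis exists: diagonalize $K_s$ with respect to $K_s+N_s$ on a complement of their common kernel. The selected vectors are the eigenvectors of $K_sy=\lambda N_sy$ with $\lambda\in(\tau,\infty]$, a problem that involves only the nodes in or adjacent to $\omega_s$. The number $g_s(\tau)$ is the number of positive eigenvalues of $K_s-\tau N_s$.

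\begin{theorem}[GenEO with the last-exit scaling]\label{th:geneo}
Let Assumptions~\ref{ass:local} and~\ref{ass:dd} hold. Let $\tau>0$, and let $V_0(\cdot)$ and $g_s(\cdot)$ be defined with the last-exit scaling.
\begin{enumerate}
\item (The selected vectors suffice.) $\Theta(V_0(\tau))\le\hat N\tau$.
\item (They are necessary in the worst case.) Fix $s$ and let $A^\varepsilon=N_s+\varepsilon(A-N_s)$, which has the same rows as $A$ in $\omega_s$. For all sufficiently small $\varepsilon>0$, every coarse space $U$ that achieves $\Theta(U)\le\tau$ for the matrix $A^\varepsilon$ satisfies
\begin{equation}\label{eq:necessary}
g_s(6m\tau)\le\dim(R_sU).
\end{equation}
\item (Comparison with any other scaling.) Let $g_t'(\cdot)$ be the GenEO counts for any other scaling and any spsd matrices $N'_t$. If $\sum_{t\sim s}N_t'\preceq\hat N'N_s$ for some $\hat N'>0$, then
\begin{equation}\label{eq:compare}
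g_s(6m\hat N'\tau)\le\sum_{t\sim s}g_t'(\tau).
\end{equation}
\end{enumerate}
\end{theorem}

The first item is the known GenEO bound \cite{SDHNPS,Spillane}, which holds for every scaling. The other two are new.

\begin{remark}[Minimality among local methods]
Consider any method that achieves $\Theta\le\tau$ for all positive values of the non-zero coefficients in \eqref{eq:energy}, and whose coarse space $U$ has a restriction $R_sU$ that depends only on the rows of the matrix in $\omega_s$. It produces the same $R_sU$ for $A$ and $A^\varepsilon$, so it satisfies \eqref{eq:necessary} for the matrix $A$ itself. If $U$ has a basis of vectors each supported in one subdomain, summing over $s$ gives $\dim V_0(6m\tau)\le m'\dim U$. No such claim is made for methods that use the coefficients outside the patch.
\end{remark}

\begin{remark}[Overlap]
If $N'_t$ is the Neumann matrix of a subset of $\Omega_t$ and $\omega_s=\bigcup_{t\sim s}\Omega_t$, then the third item applies with $\hat N'=2m$. A scaling for smaller subdomains is also a scaling for the $\Omega_s$. So, with these patches and up to the constants in \eqref{eq:compare}, neither another scaling nor a smaller overlap can reduce the number of selected vectors.
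\end{remark}

The RAS preconditioner and its two-level variants are
\[
G=\sum_sX_sH_s,\qquad G_{ad}=G+H_0,\qquad G_{hyb}=P_0GP_0^\top+H_0 .
\]

\begin{theorem}[RAS with the last-exit scaling]\label{th:ras}
Under Assumptions~\ref{ass:local} and~\ref{ass:dd}, with the last-exit scaling, every $f\in\R^n$ satisfies
\begin{equation}\label{eq:ras1}
\frac{\langle f,Hf\rangle}{49m^2}\le\langle f,Gf\rangle\le2\langle f,Hf\rangle
\quad\text{and}\quad\|Gf\|_{H^{-1}}^2\le2\langle f,Gf\rangle .
\end{equation}
For every coarse space and for $*\in\{ad,hyb\}$,
\begin{equation}\label{eq:ras2}
\Big\|I-\frac{G_*A}{4m+1}\Big\|_A^2\le1-\frac{\lambda_{\min}(H_*A)}{49m^2(4m+1)} .
\end{equation}
\end{theorem}

Thus any coarse space that makes Additive Schwarz robust does the same for damped RAS, and hence for GMRES in the $A$-inner product preconditioned by RAS. This includes GenEO with any fixed threshold. The rate in \eqref{eq:ras2} involves $\lambda_{\min}(H_*A)$ and not its square root, and nothing is claimed for the undamped iteration.

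Finally, the energy-minimizing basis of \cite{WCS,XZ} consists of the vectors $H_sf$, where $f$ solves the global system $Hf=\one$. Van lent, Scheichl and Graham \cite{VSG} solve this system with a one-level Schwarz preconditioner and demonstrate its efficiency. We are not aware of a coefficient-independent bound for it. In the following one, the scaling appears only in the proof.

\begin{theorem}[The system for the energy-minimizing basis]\label{th:emin}
Under Assumptions~\ref{ass:local} and~\ref{ass:dd}, let $\hat H=\sum_sR_s^\top(R_sHR_s^\top)^{-1}R_s$. Then all eigenvalues of $\hat HH$ lie in $[(10m)^{-1},m']$.
\end{theorem}

\subsection{Introduction to the proofs}

Three standard facts are recalled. The first is a form of the two-grid identity of \cite{FVZ}.

\begin{lemma}\label{lem:theta}
Under Assumption~\ref{ass:local}, $\Theta(V_0)=\max_{\|x\|_A=1}\min_{v\in V_0}\|x-v\|_{H^{-1}}^2$.
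\end{lemma}
\begin{proof}
Assume that $V_0\ne\R^n$. The non-zero eigenvalues of $HAP_0$ are the eigenvalues of the $A$-self-adjoint operator $P_0HA$ on $\range(P_0)=A^{-1}V_0^\perp$. Its Rayleigh quotient at $A^{-1}f$ is $\|f\|_H^2/\|f\|_{A^{-1}}^2$. Hence
\[
\Theta(V_0)^{1/2}=\max_{0\ne f\perp V_0}\frac{\|f\|_{A^{-1}}}{\|f\|_H}=\max_{\|x\|_A=1}\ \max_{0\neq f\perp V_0}\frac{\langle f,x\rangle}{\|f\|_H}.
\]
The inner maximum is the $H^{-1}$-distance from $x$ to $V_0$.
\end{proof}

\begin{lemma}\label{lem:overlap}
Under Assumptions~\ref{ass:local} and~\ref{ass:dd}, $A\preceq2m\,H^{-1}$. If $Z$ is a nonnegative diagonal matrix with $|v|_Z^2\le C\|v\|_A^2$ for all $u$ and all $v\in V_u$, then $Z\preceq mC\,H^{-1}$.
\end{lemma}
\begin{proof}
Let $x=\sum_ux_u$ be the minimizing splitting in \eqref{eq:min}. For given $i$ and $j$, at most $m$ of the numbers $x_u(i)$ and at most $2m$ of the numbers $\delta_{ij}x_u$ are non-zero. Apply the Cauchy--Schwarz inequality to each term of \eqref{eq:energy} and of $|x|_Z^2$.
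\end{proof}

\begin{lemma}[Ground state identities]\label{lem:gs}
Under Assumption~\ref{ass:dd}, for all $\chi,x\in\R^n$,
\begin{align}
\|\chi x\|_A^2&=\sum_{i<j}a_{ij}\,\chi(i)\chi(j)\,(\delta_{ij}x)^2+\sum_i\chi(i)\,(L\chi)(i)\,x(i)^2,\label{eq:gs1}\\
2\langle x,\chi x\rangle_A&=\sum_{i<j}a_{ij}\big(\chi(i)+\chi(j)\big)(\delta_{ij}x)^2+\sum_i\big(c_i\chi(i)+(L\chi)(i)\big)x(i)^2.\label{eq:gs2}
\end{align}
\end{lemma}
\begin{proof}
Expand the left-hand sides and substitute $2A_{ij}x(i)x(j)=a_{ij}[(\delta_{ij}x)^2-x(i)^2-x(j)^2]$ for $i<j$. Besides the terms in $(\delta_{ij}x)^2$, this leaves $x(i)^2$ with the coefficient $d_i\chi(i)^2-\sum_ja_{ij}\chi(i)\chi(j)$ in the first case, and $2d_i\chi(i)-\sum_ja_{ij}(\chi(i)+\chi(j))$ in the second.
\end{proof}

\section{Proofs for the last-exit scaling}
\label{sec:proofs}

Assumptions~\ref{ass:local} and~\ref{ass:dd} hold throughout this section. The main task is to prove the Hardy inequality $|v|_W^2\le4\|v\|_A^2$ on every $V_u$. We show that $W$ counts certain special times along paths, and that a path has at most one such time in each visit to $\Omega_u$.

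\subsection{Handovers and cuts}

For a path $p=(p_0,\dots,p_\ell)$ and a time $r\in\llbracket0,\ell\rrbracket$, define the future and the reversed past by
\[
p^r=(p_r,p_{r+1},\dots,p_\ell),\qquad\bar p^{\,r}=(p_r,p_{r-1},\dots,p_0).
\]
Set $\sigma_r=\sigma(p^r)$, $\bar\sigma_r=\sigma(\bar p^{\,r})$ and $\sigma_{\ell+1}=0$. The time $r$ is a \emph{handover} if $\sigma_r\ne\sigma_{r+1}$. It is a \emph{cut} if it is a handover and $\bar\sigma_r=\sigma_r$. A \emph{sojourn} in $\Omega_u$ is a maximal interval of times $r$ with $p_r\in\Omega_u$. The set of these sojourns is $\mathcal J_u(p)$.

\begin{lemma}[Counting]\label{lem:count}
Every sojourn of every path contains at most $m$ handovers and at most one cut.
\end{lemma}
\begin{proof}
Let $J=\llbracket r_-,r_+\rrbracket\in\mathcal J_u(p)$. For $r\in J$, let $E_r$ be the set of indices $s$ such that $p_r,\dots,p_{r_+}$ all lie in $\Omega_s$. Then
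\[
u\in E_{r_-}\subset E_{r_-+1}\subset\dots\subset E_{r_+},\qquad\#E_{r_+}\le m .
\]
Rank the elements of $E_{r_+}$ by decreasing $T_s(p^{r_+})$, and by increasing index in case of a tie. If $s\in E_r$, then $T_s(p^r)=r_+-r+T_s(p^{r_+})>r_+-r$. If $s\notin E_r$, then $T_s(p^r)\le r_+-r$. Hence $\sigma_r$ is the best-ranked element of $E_r$, for a ranking that does not depend on $r$.

As $r$ increases in $J$, the rank of $\sigma_r$ can only improve. So there are at most $m-1$ handovers in $\llbracket r_-,r_+-1\rrbracket$, and at most $m$ in $J$.

Now let $r\in J$ be a cut and $s=\sigma_r=\bar\sigma_r$. Since $s$ wins on the reversed past, $T_s(\bar p^{\,r})\ge T_u(\bar p^{\,r})=r-r_-+1$. So $p_{r_-},\dots,p_r$ lie in $\Omega_s$. Together with $s\in E_r$, this gives $s\in E_{r_-}$. Being the best-ranked element of $E_r$, the index $s$ is then the best-ranked element of each of $E_{r_-},\dots,E_r$. Therefore $\sigma_{r_-}=\dots=\sigma_r$, and $r$ is the first handover in $J$.
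\end{proof}

The probability that the walk started at $p_0$ follows the path $p$ is
\[
\pi(p)=c_{p_\ell}\,\frac{a_{p_0p_1}\cdots a_{p_{\ell-1}p_\ell}}{d_{p_0}\cdots d_{p_\ell}} .
\]
Give each path the mass $\mu(p)=c_{p_0}\pi(p)$. Since $a_{ij}=a_{ji}$, it holds that $\mu(p)=d_{p_r}\pi(p^r)\pi(\bar p^{\,r})$ for every $r$. The map $(p,r)\mapsto(p^r,\bar p^{\,r})$ is a bijection onto the pairs of paths with a common first node. Hence, for every nonnegative function $\Phi$,
\begin{equation}\label{eq:rev}
\sum_p\mu(p)\sum_{r=0}^{\ell}\Phi(p^r,\bar p^{\,r})=\sum_id_i\sum_{q_0=q_0'=i}\pi(q)\pi(q')\,\Phi(q,q').
\end{equation}
That is, seen from a visit to node $i$, the future and the reversed past are two independent walks.

\begin{lemma}[Path representation]\label{lem:rep}
For all $s$ and $i$, $\nu_s(i)=d_i\,\Prob_i(\sigma_0=s,\ \sigma_1\ne s)\ge0$. With $\nu=\sum_s\nu_s$, every $v\in\R^n$ satisfies
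\begin{equation}\label{eq:rep}
\sum_i\nu(i)v(i)^2=\sum_p\mu(p)\sum_{r\text{ handover}}v(p_r)^2,\qquad|v|_W^2=\sum_p\mu(p)\sum_{r\text{ cut}}v(p_r)^2 .
\end{equation}
\end{lemma}
\begin{proof}
For $i\notin\Omega_s$, both sides of the first formula vanish. Let $i\in\Omega_s$. The Markov property gives $\Prob_i(\sigma_1=s)=d_i^{-1}\sum_ja_{ij}\chi_s(j)$, so
\[
\nu_s(i)=d_i\big(\Prob_i(\sigma_0=s)-\Prob_i(\sigma_1=s)\big).
\]
For a path from $i$ with $\ell\ge1$, we have $T_t(p)\le1+T_t(p^1)$ for all $t$, with equality for $t=s$. So $\sigma_1=s$ implies $\sigma_0=s$, which proves the first formula.

Apply \eqref{eq:rev} with $\Phi(q,q')$ equal to $v(q_0)^2$ times the indicator of $\{\sigma_0(q)=s\ne\sigma_1(q)\}$. The right-hand side is $\sum_i\nu_s(i)v(i)^2$. If $\Phi$ is also multiplied by the indicator of $\{\sigma(q')=s\}$, the right-hand side becomes $\sum_i\chi_s(i)\nu_s(i)v(i)^2$. Summing over $s$ gives the two identities in \eqref{eq:rep}.
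\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

The next lemma is the capacitary inequality \cite{Mazya,FU} expressed in terms of paths. The classical argument is included for completeness.

\begin{lemma}[Maximal inequality]\label{lem:max}
For every $u$ and every $v\in V_u$,
\[
\Xi:=\sum_p\mu(p)\sum_{J\in\mathcal J_u(p)}\max_{r\in J}v(p_r)^2\le4\|v\|_A^2 .
\]
\end{lemma}
\begin{proof}
For $F\subset\Omega_u$, let $e_F(i)=\Prob_i(p_r\in F\text{ for some }r<T_u)$. Then $e_F\in V_u$ and $e_F=1$ on $F$. By the Markov property, $Le_F=0$ on $\Omega_u\setminus F$, and
\[
(Le_F)(i)=d_i\,\Prob_i(p_r\notin F\text{ for all }1\le r<T_u)\ge0\qquad\text{for }i\in F.
\]
Let $\capa(F)=\sum_{i\in F}(Le_F)(i)$. It follows that
\begin{equation}\label{eq:nested}
\langle e_{F'},e_F\rangle_L=\capa(F)\qquad\text{whenever }F\subset F'\subset\Omega_u .
\end{equation}
Each sojourn that visits $F$ contains exactly one last visit to $F$. Counting these last visits with \eqref{eq:rev} gives
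\begin{equation}\label{eq:cap}
\capa(F)=\sum_p\mu(p)\,\#\{J\in\mathcal J_u(p)\,;\ p_r\in F\text{ for some }r\in J\}.
\end{equation}

For $t>0$, let $F_t=\{i\,;\,|v(i)|>t\}$. These subsets of $\Omega_u$ are nested, and empty for large $t$. Integrating \eqref{eq:cap} gives $\Xi=\int_0^\infty2t\capa(F_t)\,dt<\infty$. Let $\psi=\int_0^\infty e_{F_t}\,dt$. By \eqref{eq:nested},
\[
\|\psi\|_L^2=\int_0^\infty\!\!\int_0^\infty\capa(F_{\max(t,t')})\,dt\,dt'=\Xi .
\]
On the other hand,
\[
\langle|v|,\psi\rangle_L=\int_0^\infty\sum_{i\in F_t}|v(i)|\,(Le_{F_t})(i)\,dt\ge\int_0^\infty t\capa(F_t)\,dt=\frac\Xi2 .
\]
By the Cauchy--Schwarz inequality, $\Xi/2\le\|\,|v|\,\|_L\,\Xi^{1/2}\le\|v\|_A\,\Xi^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The matrix $W$ is nonnegative by Lemma~\ref{lem:rep}. Let $v\in V_u$. In \eqref{eq:rep}, only the times that belong to a sojourn in $\Omega_u$ contribute. Lemmas~\ref{lem:count} and~\ref{lem:max} then give
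\begin{equation}\label{eq:hardy}
|v|_W^2\le\Xi\le4\|v\|_A^2,\qquad\sum_i\nu(i)v(i)^2\le m\,\Xi\le4m\|v\|_A^2 .
\end{equation}
By Lemma~\ref{lem:overlap},
\begin{equation}\label{eq:three}
A\preceq2m\,H^{-1},\qquad W\preceq4m\,H^{-1},\qquad\diag(\nu)\preceq4m^2H^{-1}.
\end{equation}
Since $\chi_s$ vanishes outside $\Omega_s$, we have $\chi_s\,L\chi_s=\chi_s\nu_s$. Summing \eqref{eq:gs1} over $s$ gives
\[
\|x\|_K^2=\sum_{i<j}a_{ij}\Big(\sum_s\chi_s(i)\chi_s(j)\Big)(\delta_{ij}x)^2+|x|_W^2\le\|x\|_A^2+|x|_W^2,
\]
because $\sum_s\chi_s(i)\chi_s(j)\le1$. Together with $H^{-1}\preceq K$ and \eqref{eq:three}, this proves \eqref{eq:main}. Together with \eqref{eq:hardy}, it proves \eqref{eq:five}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:geneo}}

\begin{proof}
1. Let $x\in\R^n$. For each $s$, write $x=y_s+z_s$, where $y_s\in Y_s(\tau)$ and $z_s$ is in the span of the basis vectors that are not selected. Then $|z_s|_{K_s}^2\le\tau|z_s|_{N_s}^2\le\tau|x|_{N_s}^2$. The vector $v=\sum_sX_sy_s$ lies in $V_0(\tau)$, and $x-v=\sum_sX_sz_s$. By \eqref{eq:min},
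\[
\|x-v\|_{H^{-1}}^2\le\sum_s|z_s|_{K_s}^2\le\hat N\tau\|x\|_A^2 .
\]
Lemma~\ref{lem:theta} concludes.

2. The matrix $A^\varepsilon$ satisfies Assumption~\ref{ass:dd}, and by Lemma~\ref{lem:compute} it has the same $K_s$ as $A$. The form $K_s-6m\tau N_s$ is positive definite on $Y=Y_s(6m\tau)$. So, for all sufficiently small $\varepsilon$,
\begin{equation}\label{eq:strict}
|y|_{K_s}^2>6m\tau\|y\|_{A^\varepsilon}^2\qquad\text{for all }y\in Y\setminus\{0\}.
\end{equation}
Fix such an $\varepsilon$, and let $H^\varepsilon$ be the one-level preconditioner for $A^\varepsilon$. Suppose that $U$ achieves $\Theta(U)\le\tau$ for $A^\varepsilon$ and that $\dim(R_sU)<\dim Y$. Since $\dim(K_sU)\le\dim(R_sU)$, some non-zero $y\in Y$ is $K_s$-orthogonal to $U$. Theorem~\ref{th:main} and Lemma~\ref{lem:theta}, both applied to $A^\varepsilon$, give
\[
|y|_{K_s}^2=\min_{v\in U}|y-v|_{K_s}^2\le6m\min_{v\in U}\|y-v\|_{(H^\varepsilon)^{-1}}^2\le6m\tau\|y\|_{A^\varepsilon}^2 .
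\]
This contradicts \eqref{eq:strict}.

3. Denote the other scaling by $X'_t$. For each $t$, the inequality $\|X_t'x\|_A^2\le\tau|x|_{N_t'}^2$ holds on a subspace of codimension $g_t'(\tau)$. Let $x$ lie in the intersection of these subspaces over $t\sim s$. The vector $x'=\sum_{t\sim s}X_t'x$ coincides with $x$ on $\Omega_s$. By \eqref{eq:main} and \eqref{eq:min},
\[
|x|_{K_s}^2=|x'|_{K_s}^2\le6m\|x'\|_{H^{-1}}^2\le6m\sum_{t\sim s}\|X_t'x\|_A^2\le6m\hat N'\tau\,|x|_{N_s}^2 .
\]
So $Y_s(6m\hat N'\tau)$ meets this intersection only at $0$, which gives \eqref{eq:compare}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ras}}

The important additional property is that $\nu_s\ge0$: each weight is superharmonic in its own subdomain.

\begin{proof}
Define spsd matrices $B_s$ by
\[
|x|_{B_s}^2=\sum_{i<j}a_{ij}\big(\chi_s(i)+\chi_s(j)\big)(\delta_{ij}x)^2+\sum_i\big(c_i\chi_s(i)+\nu_s(i)\big)x(i)^2 .
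\]
Since $0\le\chi_s\le1$ and $\nu_s\ge0$, identity \eqref{eq:gs1} shows that $K_s\preceq B_s$. By \eqref{eq:three},
\[
\sum_sB_s\preceq2A+\diag(\nu)\preceq8m^2H^{-1}.
\]
Polarizing \eqref{eq:gs2}, and using $L\chi_s=\nu_s$ on $\Omega_s$, gives
\begin{equation}\label{eq:polar}
\langle v,\chi_sx\rangle_A+\langle\chi_sv,x\rangle_A=\langle v,x\rangle_{B_s}\qquad\text{for }v\in V_s,\ x\in\R^n .
\end{equation}

Let $v_s=H_sf$ and $\rho=\langle f,Gf\rangle$. Then $Gf=\sum_s\chi_sv_s$, and $\langle v_s,z\rangle_A=\langle f,z\rangle$ for all $z\in V_s$. By \eqref{eq:polar} and \eqref{eq:min},
\[
2\rho=2\sum_s\langle v_s,\chi_sv_s\rangle_A=\sum_s|v_s|_{B_s}^2\ge\sum_s\|\chi_sv_s\|_A^2\ge\|Gf\|_{H^{-1}}^2 .
\]
This is the last inequality in \eqref{eq:ras1}. It implies $\rho\le\|f\|_H\sqrt{2\rho}$, so $\rho\le2\|f\|_H^2$. Next, sum \eqref{eq:polar} over $s$ with $v=v_s$. For every $x$, the Cauchy--Schwarz inequality and $A\preceq2mH^{-1}$ give
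\[
\langle f,x\rangle=\sum_s\langle v_s,x\rangle_{B_s}-\langle Gf,x\rangle_A\le\big(\sqrt8\,m+2m\big)\sqrt{2\rho}\,\|x\|_{H^{-1}}\le7m\sqrt\rho\,\|x\|_{H^{-1}} .
\]
Taking $x=Hf$ completes the proof of \eqref{eq:ras1}.

For \eqref{eq:ras2}, let $x\in\R^n$ and $f=Ax$. Let $f'=f$ in the additive case and $f'=P_0^\top f$ in the hybrid case. By \eqref{eq:ras1},
\[
\rho_*:=\langle f,G_*f\rangle=\langle f',Gf'\rangle+\langle f,H_0f\rangle\ge\frac{\langle f,H_*f\rangle}{49m^2}\ge\frac{\lambda_{\min}(H_*A)}{49m^2}\|x\|_A^2 .
\]
Moreover $\|Gf'\|_A^2\le4m\langle f',Gf'\rangle$ and $\|H_0f\|_A^2=\langle f,H_0f\rangle$. Since $\|P_0\|_A\le1$,
\[
\|G_*f\|_A^2\le\big(\|Gf'\|_A+\|H_0f\|_A\big)^2\le(4m+1)\rho_* .
\]
With $\theta=(4m+1)^{-1}$, it follows that
\[
\|x-\theta G_*Ax\|_A^2=\|x\|_A^2-2\theta\rho_*+\theta^2\|G_*f\|_A^2\le\|x\|_A^2-\theta\rho_* .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:emin}}

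\begin{proof}
Formula \eqref{eq:min}, applied to the matrix $H$, shows that $\|f\|_{\hat H^{-1}}^2$ is the minimum of $\sum_s\|f_s\|_H^2$ over the splittings $f=\sum_sf_s$ with $f_s\in V_s$. For any such splitting and any $u$, only the $f_s$ with $s\sim u$ contribute to $|f|_{H_u}$. So $|f|_{H_u}^2\le m'\sum_s|f_s|_{H_u}^2$, and summing over $u$ gives $H\preceq m'\hat H^{-1}$.

For the other bound, take $f_s=\chi_sf$. Fix $u$, and set $z_s=H_uf_s\in V_u$ and
\[
\zeta=\sum_s|f_s|_{H_u}^2=\sum_s\|z_s\|_A^2 .
\]
The vector $z=\sum_s\chi_sz_s$ belongs to $V_u$. By Lemma~\ref{lem:overlap}, \eqref{eq:min} and \eqref{eq:five},
\[
\|z\|_A^2\le2m\sum_s\|\chi_sz_s\|_A^2\le10m\,\zeta .
\]
Hence $\zeta=\langle f,z\rangle=\langle H_uf,z\rangle_A\le|f|_{H_u}\sqrt{10m\,\zeta}$, that is, $\zeta\le10m|f|_{H_u}^2$. Summing over $u$ gives $\hat H^{-1}\preceq10m\,H$.
\end{proof}

\section{Examples: standard scalings, sharpness and 2d linear elasticity}
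\label{sec:examples}

\subsection{Multiplicity and stiffness scalings}

Let $n=3$, $\Omega_1=\{1,2,3\}$, $\Omega_2=\{2,3\}$ and
\[
\|x\|_A^2=\big[\varepsilon\,x(1)^2+(x(1)-x(2))^2\big]+\big[(x(2)-x(3))^2\big],
\]
where the brackets are the contributions of the two subdomains to the assembly. This models a conducting inclusion that lies in one subdomain and reaches into the overlap. The two scalings used in \cite{Spillane}, by multiplicity and by diagonal stiffness, both give $\chi_2(1)=0$ and $\chi_2(2)=1/2$. Then $|\one|_{K_2}^2\ge1/4$, whereas $\|\one\|_{H^{-1}}^2\le\|\one\|_A^2=\varepsilon$. Their loss is at least $1/(4\varepsilon)$.

Take $N_1=N_2=A$, $\tau\ge12$ and $\varepsilon<1/(4\tau)$. With either standard scaling, GenEO selects at least one vector. With the last-exit scaling it selects none, because $K\preceq12H^{-1}\preceq12A$. Placing many copies of the inclusion in the same two subdomains makes the gap arbitrarily large.

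Theorem~\ref{th:ras} also fails for the standard weights. As $\varepsilon\to0$, we have $\varepsilon G\to\chi_1\one^\top$. The symmetric part of this limit is indefinite, since $\chi_1$ is not a multiple of $\one$.

\subsection{Dependence on the multiplicity}

\begin{theorem}[The order $m$ is sharp]\label{th:sharp}
For every $m\ge2$ and every $\gamma_0<m$, there are a matrix and a cover that satisfy Assumptions~\ref{ass:local} and~\ref{ass:dd}, and for which every scaling has loss $\gamma>\gamma_0$.
\end{theorem}
\begin{proof}
Let $\|x\|_A^2=\varepsilon\,x(1)^2+(x(1)-x(2))^2$ with $0<\varepsilon<m^{-2}$. Let $\Omega_1=\{1,2\}$ and $\Omega_2=\dots=\Omega_m=\{2\}$. Every scaling has the form $X_s=\diag(0,\theta_s)$ for $s\ge2$ and $X_1=\diag(1,1-\theta)$, where $\theta=\sum_{s\ge2}\theta_s$.

For $x=(1,1)^\top$, we have $\|x\|_K^2\ge\theta^2/m$ and $\|x\|_{H^{-1}}^2\le\varepsilon$. So either $\gamma>m$, or $|\theta|\le m\sqrt\varepsilon$. For $x=(0,1)^\top$, we have $\|x\|_K^2\ge(1-\theta)^2$, and splitting $x$ into $m$ equal parts shows that $\|x\|_{H^{-1}}^2\le1/m$. In both cases $\gamma\ge m(1-m\sqrt\varepsilon)^2$, which exceeds $\gamma_0$ for small $\varepsilon$.
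\end{proof}

\subsection{Linear elasticity}

Consider two-dimensional linear elasticity, as in \cite{Spillane}, on $[-5,5]\times[-2,2]$ with the left side clamped and a fixed Poisson's ratio in $(0,1/2)$. Discretize it by $\mathbb P_1$ elements on the mesh obtained by cutting each unit square into two triangles. Young's modulus is $1$ in the two rectangles
\[
Q_-=[-4,0]\times[-1,0],\qquad Q_+=[0,4]\times[0,1],
\]
which are hinged at the origin, and it is $\varepsilon$ elsewhere. There are three subdomains. The set $\Omega_1$ contains all unknowns except those at $(\pm2,0)$, the set $\Omega_2$ all except those at $(\pm4,0)$, and the set $\Omega_3$ all except those in $Q_+$.

\begin{theorem}[No scaling is quasi-optimal in elasticity]\label{th:elast}
For this problem there is a constant $\eta>0$ such that, for every $\varepsilon>0$, every scaling in the sense of Definition~\ref{def:scaling} has loss $\gamma\ge\eta/\varepsilon$. The scaling may depend on $\varepsilon$.
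\end{theorem}
\begin{proof}
Write $A=A_Q+\varepsilon A'$, where $A_Q$ is assembled over $Q_-\cup Q_+$. A displacement has zero $A_Q$-energy if and only if it is rigid on each rectangle. It is then equal to $b+\theta_\pm(-\xi_2,\xi_1)$ at $\xi\in Q_\pm$, with the same $b\in\R^2$ on both because they share the origin. If it vanishes at $(r,0)$ and $(-r,0)$, with $r\in\{2,4\}$, then $\theta_-+\theta_+=0$.

Let $z(b,\theta_-,\theta_+)$ be this displacement, extended by zero at all other mesh nodes. Set
\[
z_1=z((0,2),1,-1)\in V_1,\qquad z_2=z((0,4),1,-1)\in V_2,\qquad z_3=z(0,1,0)\in V_3 .
\]
The rotation $x=z(0,0,1)$ of $Q_+$ alone satisfies $x=-2z_1+z_2+z_3$. By \eqref{eq:min}, $\|x\|_{H^{-1}}^2\le C\varepsilon$, with $C$ independent of $\varepsilon$.

However $R_3x=0$, so every scaling gives $X_3x=0$ and $x=X_1x+X_2x$. Therefore
\[
\|x\|_K^2\ge\eta':=\inf\big\{|y_1|_{A_Q}^2+|y_2|_{A_Q}^2\,;\ y_1\in V_1,\ y_2\in V_2,\ y_1+y_2=x\big\}.
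\]
This infimum does not depend on $\varepsilon$. It is attained, being the infimum of an spsd quadratic form on a non-empty affine space. If it were zero, then $y_1$ and $y_2$ would both be rigid on each rectangle with $\theta_-+\theta_+=0$. The same would hold for $x$, which has $\theta_-+\theta_+=1$. Hence $\eta'>0$, and the result follows with $\eta=\eta'/C$.
\end{proof}

The theory of \cite{Spillane} allows either a general stable splitting or, as a simplification, one given by a partition of unity. As far as the energy of the splitting is concerned, this simplification costs at most a factor $6m$ under Assumption~\ref{ass:dd}. In elasticity it can cost a factor proportional to the contrast.

\section{Conclusion}

For diagonally dominant matrices as in Assumption~\ref{ass:dd}, one explicit scaling splits every vector with at most $6m$ times the minimal energy, for every cover, and the order $m$ is optimal. The same holds, up to a constant that depends on the discretization, for Lagrange elements and scalar diffusion with elementwise constant coefficients. For the diagonally dominant class, the result gives a two-sided characterization of robust coarse spaces, shows that the GenEO vectors are necessary in the local worst-case sense of Theorem~\ref{th:geneo}, and transfers the robustness of Additive Schwarz to damped RAS. For high-contrast elasticity there are covers on which no scaling is quasi-optimal. It remains open whether natural restrictions on the cover restore a positive result in that case. The practical performance of the last-exit scaling also remains to be measured.

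\begin{thebibliography}{99}\small

\bibitem{AB} S.~Andres and M.~T. Barlow. Energy inequalities for cutoff functions and some applications. arXiv:1202.0722.

\bibitem{CS} X.-C. Cai and M.~Sarkis. A restricted additive Schwarz preconditioner for general sparse linear systems. \emph{SIAM J. Sci. Comput.}, 21, 1999.

\bibitem{Chung} K.~L. Chung. Probabilistic approach in potential theory to the equilibrium problem. \emph{Ann. Inst. Fourier}, 23, 1973.

\bibitem{EGLW} Y.~Efendiev, J.~Galvis, R.~Lazarov, and J.~Willems. Robust domain decomposition preconditioners for abstract symmetric positive definite bilinear forms. \emph{ESAIM Math. Model. Numer. Anal.}, 46, 2012.

\bibitem{EB} S.~Eriksson-Bique. On the resistance conjecture. arXiv:2602.05477.

\bibitem{FVZ} R.~D. Falgout, P.~S. Vassilevski, and L.~T. Zikatanov. On two-grid convergence estimates. \emph{Numer. Linear Algebra Appl.}, 12, 2005.

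\bibitem{FS} A.~Frommer and D.~B. Szyld. An algebraic convergence theory for restricted additive Schwarz methods using weighted max norms. \emph{SIAM J. Numer. Anal.}, 39, 2001.

\bibitem{FU} M.~Fukushima and T.~Uemura. Capacitary bounds of measures and ultracontractivity of time changed processes. \emph{J. Math. Pures Appl.}, 82, 2003.

\bibitem{GE} J.~Galvis and Y.~Efendiev. Domain decomposition preconditioners for multiscale flows in high contrast media: reduced dimension coarse spaces. \emph{Multiscale Model. Simul.}, 8, 2010.

\bibitem{GLS} I.~G. Graham, P.~O. Lechner, and R.~Scheichl. Domain decomposition for multiscale PDEs. \emph{Numer. Math.}, 106, 2007.

\bibitem{Hunt} G.~A. Hunt. Markoff chains and Martin boundaries. \emph{Illinois J. Math.}, 4, 1960.

\bibitem{KSA} O.~A. Krzysik, B.~S. Southworth, and H.~Al~Daas. Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids. arXiv:2606.18404.

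\bibitem{MB} J.~Mandel and M.~Brezina. Balancing domain decomposition for problems with large jumps in coefficients. \emph{Math. Comp.}, 65, 1996.

\bibitem{Mazya} V.~Maz'ya. \emph{Sobolev Spaces}. Springer, second edition, 2011.

\bibitem{NP} F.~Nataf and E.~Parolin. Coarse spaces for non-symmetric two-level preconditioners based on local generalized eigenproblems. arXiv:2404.02758.

\bibitem{PD} C.~Pechstein and C.~R. Dohrmann. A unified framework for adaptive BDDC. \emph{Electron. Trans. Numer. Anal.}, 46, 2017.

\bibitem{RF} D.~J. Rixen and C.~Farhat. A simple and efficient extension of a class of substructure based preconditioners to heterogeneous structural mechanics problems. \emph{Internat. J. Numer. Methods Engrg.}, 44, 1999.

\bibitem{Spillane} N.~Spillane. GenEO spectral coarse spaces in SPD domain decomposition. arXiv:2104.00280.

\bibitem{SDHNPS} N.~Spillane, V.~Dolean, P.~Hauret, F.~Nataf, C.~Pechstein, and R.~Scheichl. Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. \emph{Numer. Math.}, 126, 2014.

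\bibitem{SMS} A.~Strehlow, C.~Ma, and R.~Scheichl. Fast-convergent two-level restricted additive Schwarz methods based on optimal local approximation spaces. arXiv:2408.16282.

\bibitem{TW} A.~Toselli and O.~Widlund. \emph{Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.

\bibitem{VSG} J.~Van~lent, R.~Scheichl, and I.~G. Graham. Energy-minimizing coarse spaces for two-level Schwarz methods for multiscale PDEs. \emph{Numer. Linear Algebra Appl.}, 16, 2009.

\bibitem{WCS} W.~L. Wan, T.~F. Chan, and B.~Smith. An energy-minimizing interpolation for robust multigrid methods. \emph{SIAM J. Sci. Comput.}, 21, 2000.

\bibitem{XZ} J.~Xu and L.~Zikatanov. On an energy minimizing basis for algebraic multigrid methods. \emph{Comput. Vis. Sci.}, 7, 2004.

\end{thebibliography}
\end{document}
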